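# The Attracting Set of the Inexact Cimmino Algorithm with Variable Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaslavski recently applied the Cimmino algorithm, with variable weights bounded away from zero, to a consistent finite family of inverse strongly-monotone variational inequalities and fixed point problems. He proved that under errors of size $\delta$ some iterate has residual $O(\sqrt\delta)$, and set the goal of identifying the set that attracts all iterates. We take up this question for bounded trajectories and averaged fixed point mappings. The answer depends on the dimension. In $\mathbb R^d$, without any regularity assumption, a trajectory that stays within distance one of a solution has residual at most $C(1/n+\delta)^{\gamma}$ at every step $n$, where $\gamma=2^{-300d}$. The exponent must be exponentially small: its worst-case value is exactly $2^{1-d}$ for unconstrained affine problems ($d\ge2$), and is $O(5^{-d/2})$ for nonlinear problems. In $\ell^2$ attraction fails. For one fixed triple of linear mappings, every nonsummable sequence of error bounds admits weights and a bounded trajectory whose residual exceeds a fixed constant infinitely often.

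**Keywords:** Cimmino algorithm; computational error; last iterate; monotone operator; variational inequality

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction

Takahashi and Toyoda [2] proved weak convergence of an iteration that solves a fixed point problem together with an inverse strongly-monotone variational inequality. Zaslavski [1] treated finite families of such problems by the Cimmino algorithm [3], allowing computational errors and weights that change at every step. For summable errors he bounded the number of iterates that are not $\epsilon$-approximate solutions. For errors bounded by a constant $\delta$ of order $\epsilon^2$, he showed that one of the first $O(\epsilon^{-2})$ iterates is an $\epsilon$-approximate solution.

The goal declared in [1, Section 2] is larger. It is to find the set that attracts *all* iterates, and the set $\widehat S_\epsilon$ of approximate solutions, with $\epsilon$ depending on $\delta$, is named as the answer. For nonsummable errors, however, the theorems of [1] say nothing about the iterates after the first good one. Can the algorithm lose the accuracy it has reached, and by how much?

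We study this for trajectories that stay within distance $M$ of a solution, assuming that the fixed point mappings are averaged. Let $r(x)$ be the largest individual residual at $x$. Let $\gamma_d$ be the supremum of the exponents $\gamma$ for which

$$r(x_n)\le CM\Big(\frac1n+\frac\delta M\Big)^{\gamma},\qquad n\ge1, \tag{1}$$

holds for all such trajectories of all problems in dimension $d$, with $C$ depending only on $d$ and the numerical parameters of Section 2. We prove the following.

* In every finite dimension, $\gamma_d\ge2^{-300d}$ (Theorem 1). The same bound holds for dynamic string-averaging methods.
* For unconstrained affine problems and $d\ge2$, the best exponent is exactly $2^{1-d}$ (Theorems 2 and 3). Hence the square-root law of [1] does not extend to all late iterates when $d\ge3$.
* In $\ell^2$, the residuals are guaranteed to tend to zero if and only if the error bounds are summable (Theorem 4).
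* Nonlinear problems are exponentially worse than affine ones: $\gamma_{2N}\le\frac12 5^{1-N}$, whereas the affine exponent is $\frac12 4^{1-N}$ (Theorem 5).

Thus $\gamma_d=2^{-\Theta(d)}$. We do not determine the best constant in this formula. The lower bounds are worst-case statements, in which we choose the weights and errors and, in finite dimension, let the problem depend on $\delta$ or $n$.

With frozen weights and steps the method iterates a single averaged operator, and dimension-free bounds for the residual of that operator are known [4,5]. For variable weights, rates have been obtained under linear or Hölder regularity [6–8], with constants that depend on the individual problem. To our knowledge, (1) is the first bound for every iterate that is uniform over all families of averaged operators in $\mathbb R^d$ and all such weights, even for $\delta=0$. Exponents that decay exponentially with the dimension also occur in error bounds [7,9]. There they compare the residual with the distance to the solution set, while here the residual itself grows along the trajectory.

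The closest proof technique is that of Beretta, Cesari, Colomboni and Paudice [10] for the subgradient method. Like them, we select the last visits of the trajectory to successive levels and bound their number by the dimension. Their midpoint argument gives pairwise obtuse vectors. It is unavailable here, since each of our levels is roughly the square root of the preceding one. Lemma 3 takes its place.

## 2. Preliminaries

Let $H$ be a real Hilbert space and $U\subset H$ a nonempty closed convex set. We write $B(z,M)$ for a closed ball and $P_K$ for the metric projection onto $K$. Fix

$$\alpha,\bar c\in(0,1),\qquad 0<a\le b<2\alpha,\qquad \widehat\Delta\in(0,1].$$

Let $\mathcal L_1$ be a finite family of pairs $(F,K)$, where $K\subset U$ is nonempty, closed and convex, and $F:U\to H$ is $\alpha$-inverse strongly-monotone:

$$\langle Fx-Fy,x-y\rangle\ge\alpha\|Fx-Fy\|^2,\qquad x,y\in U. \tag{2}$$

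Let $\mathcal L_2$ be a finite family of averaged mappings $T:U\to U$:

$$\|Tx-Ty\|^2\le\|x-y\|^2-\bar c\,\|(x-Tx)-(y-Ty)\|^2,\qquad x,y\in U. \tag{3}$$

In [1], inequality (3) is required only when $Ty=y$. Remark 1 shows that this is too weak for (1).

Number the members of $\mathcal L_1\cup\mathcal L_2$ by $i=1,\dots,m$. For $\lambda\in[a,b]$ put $T_{i,\lambda}=P_{K_i}(I-\lambda F_i)$ if the $i$th member is a pair $(F_i,K_i)$, and $T_{i,\lambda}=T_i$ otherwise. The *residual* is

$$r(x)=\max_i\|x-T_{i,b}x\|.$$

Its zero set $S$ is the set of common solutions. We assume that $S\neq\emptyset$.

Following [1], a point $x\in U$ belongs to $\widehat S_\epsilon$ if $\|x-Tx\|\le\epsilon$ for all $T\in\mathcal L_2$ and if, for all $(F,K)\in\mathcal L_1$,

$$B(x,\epsilon)\cap K\ne\emptyset,\qquad \langle Fx,\xi-x\rangle\ge-\epsilon\|\xi-x\|-\epsilon\quad(\xi\in K).$$

For $y=P_K(x-bFx)$ and $\xi\in K$ we have $b\langle Fx,\xi-y\rangle\ge\langle x-y,\xi-y\rangle\ge\langle x-y,\xi-x\rangle$. Therefore

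$$x\in\widehat S_\epsilon\quad\text{whenever}\quad \epsilon\ge r(x)\max\{1,\ b^{-1},\ \max_i\|F_ix\|\}. \tag{4}$$

We call the problem *unconstrained* if $\mathcal L_2=\emptyset$ and $K_i=U=H$ for all $i$. In that case $r(x)=b\max_i\|F_ix\|$ and $\widehat S_\epsilon=\{x:r(x)\le b\epsilon\}$.

A *Cimmino operator* is a mapping

$$W=\sum_{i=1}^m w_iT_{i,\lambda_i},\qquad w_i\ge\widehat\Delta,\quad\sum_iw_i=1,\quad\lambda_i\in[a,b].$$

More generally, fix an integer $\ell\ge1$. A *string* is a composition of at most $\ell$ mappings $T_{i,\lambda}$. A *string-averaging operator* (compare [11]) is a finite convex combination of strings in which, for each $i$, the strings that use the index $i$ have total weight at least $\widehat\Delta$. This class contains the Cimmino operators ($\ell=1$) and the sweeps of almost cyclic methods.

A *$\delta$-trajectory* is a sequence $\{x_k\}\subset U$ such that

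$$\|x_{k+1}-W_kx_k\|\le\delta, \tag{5}$$

where the $W_k$ are arbitrary Cimmino operators, or string-averaging operators when we say so. Errors of size $\delta$ in both the evaluations and the averaging, as in [1], give a $2\delta$-trajectory.

If $u_*\in S$, the change of variable $x\mapsto(x-u_*)/M$, with $F$ replaced by $M^{-1}F(u_*+M\,\cdot)$, preserves all the parameters and divides $r$ and $\delta$ by $M$. In the proofs we therefore take $u_*=0$ and $M=1$. Finally, set

$$\kappa=\min\Big\{\bar c,\ 1-\frac b{2\alpha}\Big\},\qquad\sigma=\frac{\kappa\widehat\Delta a^2}{4\ell b^2}.$$

## 3. Auxiliary Results

The first lemma is standard.

**Lemma 1.** *Let $T=T_{i,\lambda}$ with $\lambda\in[a,b]$. Then $T$ satisfies (3) with $\kappa$ in place of $\bar c$, and*

$$(a/b)\|x-T_{i,b}x\|\le\|x-Tx\|\le\|x-T_{i,b}x\|,\qquad x\in U.$$

**Proof.** Only $T=P_K(I-\lambda F)$ needs attention. Put $u=x-y$, $v=Tx-Ty$ and $f=Fx-Fy$. Firm nonexpansiveness of $P_K$ gives $\|v\|^2\le\langle v,u-\lambda f\rangle$. Together with (2), this yields

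$$\|v\|^2\le\|u\|^2-\|u-v\|^2+2\lambda\langle u-v,f\rangle-2\lambda\alpha\|f\|^2\le\|u\|^2-\Big(1-\frac\lambda{2\alpha}\Big)\|u-v\|^2 .$$

Next put $p=x-Tx$ and $q=x-T_{i,b}x$. The two projections satisfy $\langle p-\lambda Fx,p-q\rangle\le0$ and $\langle q-bFx,q-p\rangle\le0$. Hence $\langle p/\lambda-q/b,p-q\rangle\le0$, and so $(\|p\|-\|q\|)(\|p\|/\lambda-\|q\|/b)\le0$. □

In particular, all our operators are nonexpansive and $r$ is 2-Lipschitz. The next lemma compares an iterate with a point $z$ that need not be a solution.

**Lemma 2.** *Let $0\in S$ and $X=U\cap B(0,1)$. Let $W$ be a string-averaging operator, and let $x,x^+,z\in X$ satisfy $\|x^+-Wx\|\le\delta$. Then*

$$\|x^+-z\|^2\le\|x-z\|^2-\sigma r(x)^2+8\ell\,(r(z)+\delta), \tag{6}$$

$$r(x^+)\le3\ell\,(r(x)+\delta). \tag{7}$$

**Proof.** Each $T=T_{i,\lambda}$ maps $X$ into itself, and $X$ has diameter at most 2. For $y\in X$, Lemma 1 gives

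$$\|Ty-z\|^2\le\|Ty-Tz\|^2+4r(z)\le\|y-z\|^2-\kappa\|y-Ty\|^2+8r(z).$$

Let $x=x^0,x^1,\dots,x^p$, with $p\le\ell$, be the points produced along one string, and put $s=\sum_t\|x^t-x^{t-1}\|$. Summing the last inequality, we get

$$\|x^p-z\|^2\le\|x-z\|^2-\kappa s^2/\ell+8\ell r(z).$$

If $T$ is the $t$th factor of the string, then $\|x-Tx\|\le\|x-x^t\|+\|x^{t-1}-x\|\le2s$. Choose $i$ attaining the maximum in $r(x)$. By Lemma 1, every string that uses $i$ has $s\ge a\,r(x)/(2b)$. Now average over the strings and use $\|x^+-z\|^2\le\|Wx-z\|^2+4\delta$ to obtain (6).

Also $\|x^t-x\|\le\|x^{t-1}-x\|+r(x)$. Thus $\|x^+-x\|\le\ell r(x)+\delta$, which implies (7). □

The dimension enters through the following geometric fact.

**Lemma 3.** *Let $y_1,\dots,y_{N+1}\in\mathbb R^d$ satisfy $y_{j+1}\ne y_j$ for all $j\le N$ and*

$$\|y_{j+1}-y_i\|\le\|y_j-y_i\|,\qquad1\le i<j\le N. \tag{8}$$

*Then $N\le271d$.*

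**Proof.** We show that the normalized steps are nearly orthogonal in the mean square sense.

Translate so that $y_{N+1}=0$, and put $v_j=y_{j+1}-y_j$ and $\rho_j=\|v_j\|$. By (8), $\|y_i\|\le\|y_j-y_i\|\le\rho_i$ for $i<j\le N+1$. Consequently,

$$\rho_j\le2\rho_i,\qquad2\langle y_i,y_j\rangle\le\|y_j\|^2\le\rho_j^2\qquad(i<j\le N). \tag{9}$$

For $i<j\le N$ define $\mu_{ij}=\|y_j-y_i\|^2-\|y_{j+1}-y_i\|^2\ge0$. We claim that

$$\sum_{j=i+1}^N\frac{\mu_{ij}^2}{\rho_j^2}\le107\rho_i^2. \tag{10}$$

Fix $i<N$. Let $j_0=i+1$, and let $j_{s+1}$ be the first index $j\in(j_s,N]$ with $\rho_j<\rho_{j_s}/2$, as long as one exists. This splits $\{i+1,\dots,N\}$ into consecutive blocks $I_s$ starting at $j_s$. Put

$$q_s=\rho_{j_s},\qquad u_s=y_{j_s}/q_s,\qquad c_s=\max\{0,-\langle y_i,u_s\rangle\}.$$

On $I_s$ we have $\rho_j\ge q_s/2$. Moreover,

$$\sum_{j\in I_s}\mu_{ij}\le\sum_{j=j_s}^N\mu_{ij}=\|y_{j_s}\|^2-2\langle y_i,y_{j_s}\rangle\le q_s(q_s+2c_s).$$

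Hence the left side of (10) is at most

$$4\sum_s(q_s+2c_s)^2\le8\sum_sq_s^2+32\sum_sc_s^2. \tag{11}$$

Since $q_s\le2^{1-s}\rho_i$, we have $\sum_sq_s^2\le\frac{16}3\rho_i^2$. By (9), $\|u_s\|\le1$ and $2\langle u_s,u_t\rangle\le q_t/q_s\le2^{s-t}$ for $s<t$. As the $c_s$ are nonnegative, the vector $w=\sum_sc_su_s$ satisfies

$$\|w\|^2\le\sum_sc_s^2+\sum_{h\ge1}2^{-h}\sum_sc_sc_{s+h}\le2\sum_sc_s^2.$$

On the other hand, $\sum_sc_s^2=-\langle y_i,w\rangle\le\rho_i\|w\|$. Therefore $\sum_sc_s^2\le2\rho_i^2$, and (11) gives (10).

Let $G$ be the Gram matrix of the unit vectors $v_j/\rho_j$. For $j\ge i+2$ we have $2\langle v_i,v_j\rangle=\mu_{i+1,j}-\mu_{ij}$. Both terms on the right are nonnegative, so $4\langle v_i,v_j\rangle^2\le\mu_{ij}^2+\mu_{i+1,j}^2$. By (9) and (10), for $i<N$,

$$\sum_{j>i}G_{ij}^2\le1+\frac{107(\rho_i^2+\rho_{i+1}^2)}{4\rho_i^2}\le135.$$

Thus $\operatorname{tr}G^2\le271N$. Since $G$ has at most $d$ nonzero eigenvalues, $N^2=(\operatorname{tr}G)^2\le d\operatorname{tr}G^2\le271dN$. □

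## 4. Inexact Iterates in Finite-Dimensional Spaces

Our main result bounds the residual of every iterate. Its constant does not depend on the dimension, and its exponent depends on nothing else.

**Theorem 1.** *Let $\dim H=d<\infty$, $u_*\in S$, $M>0$, $\delta\ge0$ and $n\ge1$. Let $x_0,\dots,x_n\in B(u_*,M)$ be a $\delta$-trajectory of Cimmino or string-averaging operators. Then*

$$r(x_n)\le CM\Big(\frac1n+\frac\delta M\Big)^{\gamma},\qquad\text{where }C=\frac{56\ell^2}{\sigma},\quad\gamma=2^{-300d}.$$

**Proof.** Take $u_*=0$ and $M=1$, so that $r(x_k)\le2$. Put $\tau=1/n+\delta$. We may assume that $\tau<1$. The levels

$$\eta_j=C\tau^{2^{-j}},\qquad j\ge1,$$

increase and satisfy $\delta\le\eta_1$ and $\eta_{j+1}^2=C\eta_j$.

Summing (6) with $z=0$ gives $\sigma\sum_{k<n}r(x_k)^2\le1+8\ell n\delta$. Hence some $k<n$ satisfies $r(x_k)^2\le8\ell\tau/\sigma\le\eta_1^2$.

Let $N=300d-1$, and suppose that $r(x_n)>\eta_{N+1}$. For $1\le j\le N$ let $t_j-1$ be the last index $k<n$ with $r(x_k)\le\eta_j$. Put $t_{N+1}=n$ and $y_j=x_{t_j}$. Then $t_1\le\dots\le t_{N+1}$ and

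$$r(x_k)>\eta_j\qquad(t_j\le k\le n,\ \ j\le N+1). \tag{12}$$

For $j\le N$, inequality (7) and the bound $\eta_{j+1}<2$ give

$$r(y_j)\le6\ell\eta_j\le\tfrac12C\eta_j=\tfrac12\eta_{j+1}^2<\eta_{j+1}<r(y_{j+1}). \tag{13}$$

In particular, $y_j\ne y_{j+1}$.

Now let $i<j\le N$ and $t_j\le k<n$. By (12) and (13),

$$\sigma r(x_k)^2>\sigma C\eta_{j-1}\ge56\ell^2\eta_i\ge8\ell\,(r(y_i)+\delta).$$

So (6) with $z=y_i$ yields $\|x_{k+1}-y_i\|\le\|x_k-y_i\|$. The points $y_j$ therefore satisfy (8), and Lemma 3 gives $300d-1\le271d$, a contradiction. Hence $r(x_n)\le\eta_{N+1}=C\tau^\gamma$. □

On $U\cap B(u_*,M)$ we have $\|F_ix\|\le\|F_iu_*\|+M/\alpha$. Thus (4) gives the attraction property sought in [1].

**Corollary 1.** *Let $\dim H=d<\infty$, $u_*\in S$ and $\delta>0$. Every $\delta$-trajectory in $B(u_*,M)$ satisfies $x_n\in\widehat S_\epsilon$ for all $n\ge M/\delta$, where*

$$\epsilon=CM(2\delta/M)^{\gamma}\max\{1,\ b^{-1},\ \max_i\|F_iu_*\|+M/\alpha\}.$$

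Applying Theorem 1 to tails also shows that, in finite dimension, $r(x_n)\to0$ along every bounded trajectory whose errors tend to zero.

**Remark 1.** A suitable $M$ is available when $U$ is bounded or the errors are summable. Dependence on $M$ is unavoidable for $d\ge2$, as one sees by rescaling Theorem 3.

Averagedness cannot be weakened to the condition used in [1]. On $U=[0,1]$, with $0<\delta<1$, let $Tx=(1-\delta/2)x$ for $x<1$ and $T1=0$. Then (3) holds at the only fixed point $y=0$. Yet a $\delta$-trajectory can climb from $0$ to $1$ again and again, and $r(1)=1$.

## 5. Inexact Iterates for Affine Mappings

For affine problems a spectral decomposition replaces Lemma 3. It gives an exponent that Section 6 shows to be exact.

**Theorem 2.** *Let $2\le d=\dim H<\infty$, and let the problem be unconstrained with affine mappings $F_i$. Then every $\delta$-trajectory of Cimmino operators in $B(u_*,M)$, where $u_*\in S$, satisfies (1) with $\gamma=2^{1-d}$. The constant depends only on $d,\alpha,a,b,\widehat\Delta$.*

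**Proof.** Take $u_*=0$, $M=1$, $\ell=1$ and $\kappa=1-b/(2\alpha)$. The $F_i$ are then linear. We may assume that $\delta\le1$. Put $\tau_n=1/n+\delta$, and let $C$ denote constants of the stated kind. Note that $m\le1/\widehat\Delta$.

The estimates below are trivial for $n=1$. For $n\ge2$ we use the indices $\lfloor n/2\rfloor\le k<n$, for which $\tau_k\le3\tau_n$. If $\nu,u_k\in[0,1]$, $\eta\ge0$ and $u_{k+1}\le(1-\nu)u_k+\eta$ for these $k$, then

$$\nu u_n\le\nu(1-\nu)^{n/2}+\eta\le2/n+\eta. \tag{14}$$

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\sum_iF_i^*F_i$, with eigenvalues $q_j^2$, where $0\le q_1\le\dots\le q_d\le\sqrt m/\alpha$. Let $P_j$ be the orthogonal projection onto $\operatorname{span}\{e_j,\dots,e_d\}$, and let $P_{d+1}=0$. Then

$$r(x)\ge bm^{-1/2}q_j\|P_jx\|\quad(j\le d),\qquad r(x-P_jx)\le b\sum_{l<j}q_l\|P_lx\|\quad(j\le d+1). \tag{15}$$

We prove by induction on $j$ that

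$$q_j\|P_jx_n\|\le C\tau_n^{2^{-j}}\quad\text{for all }n\ge1. \tag{16}$$

Put $z_k=x_k-P_jx_k$. By (15) and the induction hypothesis, $r(z_k)\le C\tau_n^{2^{1-j}}$. For $j=1$ this holds because $z_k=0$. With $\nu=\sigma b^2q_j^2/m\le1$, inequalities (6) and (15) give

$$\|P_jx_{k+1}\|^2\le\|x_{k+1}-z_k\|^2\le(1-\nu)\|P_jx_k\|^2+C\tau_n^{2^{1-j}}.$$

Now (14) yields (16).

For $j=d$ we can avoid the last square root. Put $\xi_k=\langle x_k,e_d\rangle$, $z_k=x_k-\xi_ke_d$ and $g=\max_i\langle F_ie_d,e_d\rangle\le1/\alpha$. Then

$$|\xi_{k+1}|\le|1-\mu_k||\xi_k|+r(z_k)+\delta,$$

where $\mu_k=\sum_iw_i\lambda_i\langle F_ie_d,e_d\rangle$ is formed with the parameters of step $k$. Since $a\widehat\Delta g\le\mu_k\le2-2\kappa$, we have $|1-\mu_k|\le1-\kappa\mu_k\le1-\kappa a\widehat\Delta g$. By (14)–(16),

$$g|\xi_n|\le C\tau_n^{2^{1-d}}. \tag{17}$$

Let $v\perp e_d$ be a unit vector. Then $\|F_iv\|\le q_{d-1}$, and monotonicity at $v\pm e_d$ gives

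$$|\langle F_ie_d,v\rangle+\langle F_iv,e_d\rangle|\le q_{d-1}+g.$$

Hence $\|F_ie_d\|\le2(q_{d-1}+g)$ and $q_d\le2\sqrt m\,(q_{d-1}+g)$. As $|\xi_n|\le\|P_{d-1}x_n\|$, relations (16) and (17) imply $q_d|\xi_n|\le C\tau_n^{2^{1-d}}$. The theorem follows from this bound, (16) for $j<d$, and (15) for $j=d+1$. □

## 6. A Linear Example

A rotation of speed $\omega$ becomes inverse strongly-monotone once damping of order $\omega^2$ is added. A rotation of speed comparable to $\omega^2$ can overcome this damping, and so it can feed the faster one. We arrange a chain of such rotations and switch them on in turn by means of the weights.

Let $\widehat\Delta<1/3$, and put $\theta=1-3\widehat\Delta$, $h=b/4$ and $c_0=b\theta/1024$. Let $H$ have an orthonormal basis $e_j$, $0\le j<d$, where $2\le d\le\infty$. For $q\in(0,1]$ set

$$\omega_j=\theta\,4^{-j-2}q^{2^{j-1}},\qquad J_jx=\langle x,e_j\rangle e_{j-1}-\langle x,e_{j-1}\rangle e_j\qquad(1\le j<d).$$

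Put $\omega_0=0$, and $\omega_d=0$ if $d<\infty$. Define

$$Z_1=\sum_{j\text{ odd}}\omega_jJ_j,\qquad Z_2=\sum_{j\text{ even}}\omega_jJ_j,\qquad Z_3=-Z_1-Z_2,$$

$$Ae_j=(\omega_j^2+\omega_{j+1}^2)e_j,\qquad F_i=\tfrac14(A-Z_i)\quad(i=1,2,3). \tag{18}$$

The $Z_i$ are skew, $\|Z_1x\|^2+\|Z_2x\|^2=\langle Ax,x\rangle$, and $\|A\|\le1/4$. Hence $\|(A-Z_i)x\|\le(\frac12+\sqrt2)\langle Ax,x\rangle^{1/2}$, and

$$\|F_ix\|^2\le\tfrac14\langle Ax,x\rangle=\langle F_ix,x\rangle.$$

Thus (2) holds. The unconstrained problem defined by (18) has $S=\{0\}$.

Take all steps equal to $b$. Equal weights give the Cimmino operator $W^{(0)}=I-hA$. Weight $\widehat\Delta+\theta$ on $F_i$ and weight $\widehat\Delta$ on the other two give $W^{(i)}=I-hA+h\theta Z_i$.

**Lemma 4.** *For $1\le p<d$ there is a product $\Phi_p$ of at most $3/(h\theta\omega_p)$ factors $W^{(1)},W^{(2)}$ such that $r(\Phi_pe_p)\ge2c_0q$.*

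**Proof.** Let $2\le j\le p$, and let $W=W^{(i)}$, where $i\in\{1,2\}$ has the parity of $j$. The plane spanned by $e_{j-1}$ and $e_j$ is invariant under $W$. On this plane $W=I+\varphi J_j-hA$ with $\varphi=h\theta\omega_j$, and

$$\|W-\exp(\varphi J_j)\|\le\varphi^2/2+2h\omega_{j-1}^2.$$

Both operators have norm at most one. Put $n_j=\lfloor\pi/(2\varphi)\rfloor$. Since $\omega_{j-1}^2=4^{-j}\theta\omega_j$ and $2\varphi\le4^{-j-2}$,

$$\|W^{n_j}e_j-e_{j-1}\|\le\varphi+\frac\pi{2\varphi}\Big(\frac{\varphi^2}2+2h\omega_{j-1}^2\Big)\le2\varphi+\pi4^{-j}\le4^{1-j}.$$

Let $\Phi_p$ apply these powers for $j=p,p-1,\dots,2$, with $\Phi_1=I$. The bound on the number of factors follows from $\omega_{j-1}\ge4\omega_j$. The point $x=\Phi_pe_p$ satisfies $\|x-e_1\|\le\sum_{j\ge2}4^{1-j}=1/3$. Therefore

$$r(x)\ge h|\langle(A-Z_1)x,e_0\rangle|\ge h\big(\tfrac23\omega_1-\tfrac13\omega_1^2\big)\ge\tfrac12h\omega_1=2c_0q.\qquad\square$$

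**Theorem 3.** *Let $2\le d<\infty$ and $\widehat\Delta<1/3$.*

1. *For $\delta\in(0,1]$, problem (18) with $q=\delta^{2^{1-d}}$ has a periodic $\delta$-trajectory in $B(0,1)$ that starts at the solution and satisfies*
$$\limsup_{k\to\infty}r(x_k)\ge c_0\,\delta^{2^{1-d}}.$$
2. *For all sufficiently large $n$, problem (18) with $q=n^{-2^{1-d}}$ has an exact trajectory with $\|x_0\|=1$ and $r(x_n)\ge c_0\,n^{-2^{1-d}}$.*

**Proof.** Let $p=d-1$.

1. Here $\omega_p^2\le\delta$, so $W^{(0)}$ moves each point $te_p$, $0\le t\le1$, by at most $\delta/2$. The step from $te_p$ to $\min\{t+\delta/2,1\}e_p$ therefore satisfies (5). Go from $0$ to $e_p$ by such steps, and then apply $\Phi_p$ without errors. The residual is now at least $2c_0q$. Next apply $W^{(0)}$, with errors directed towards $0$, until $0$ is reached, and repeat.

2. Here $\omega_p=\theta4^{-d-1}n^{-1/2}$, so $\Phi_p$ has $N=O(\sqrt n)$ factors and $N\le n$ for large $n$. Starting from $e_p$, apply $W^{(0)}$ exactly $n-N$ times. This gives $te_p$ with $t\ge1-nh\omega_p^2\ge1/2$. Then apply $\Phi_p$. □

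The constant $c_0$ does not depend on $d$. Hence dimension $d\ge1+\log_2\log_2(1/\delta)$ is already enough for the residual to return to $c_0/2$ infinitely often. For $\delta=2^{-53}$, seven dimensions suffice. In infinite dimension a single problem serves for all error levels.

**Theorem 4.** *Let $H=\ell^2$ and $\widehat\Delta<1/3$, and consider problem (18) with $q=1$. Let $\delta_k\ge0$ and $\sum_k\delta_k=\infty$. Then there are Cimmino operators $W_k$ and points $x_k\in B(0,1)$ such that $x_0=0$,*

$$\|x_{k+1}-W_kx_k\|\le\delta_k\ \text{ for all }k,\qquad r(x_k)\ge c_0\ \text{ for infinitely many }k.$$

**Proof.** Suppose that $x_{k_0}=0$. Choose $k_1>k_0$ and numbers $\epsilon_k\in[0,\delta_k]$, $k_0\le k<k_1$, whose sum is one. Take $p$ so large that $(1-2h\omega_p^2)^{k_1-k_0}\ge1/2$. The steps $x_{k+1}=W^{(0)}x_k+\epsilon_ke_p$ lead to $x_{k_1}=te_p$ with $1/2\le t\le1$. Applying $\Phi_p$ without errors gives a residual of at least $c_0$. Since the remaining $\delta_k$ have infinite sum, errors directed towards $0$ bring the trajectory back to $0$ in finitely many steps. Now repeat. □

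For this problem and any $\epsilon<c_0/b$, no $\delta>0$ is small enough to keep all bounded $\delta$-trajectories eventually in $\widehat S_\epsilon$. Conversely, summable errors give a bounded trajectory for every problem, and then (6) gives $\sum_kr(x_k)^2<\infty$. Thus the summability assumption in [1, Theorem 1] cannot be weakened in infinite dimension.

## 7. A Nonlinear Example

The linear chain takes one square root per coordinate. Nonlinear mappings can use a coordinate twice, first with a small amplitude and later with a large one.

**Theorem 5.** *Let $N\ge2$, $d=2N$, $\alpha=a=b=1/2$ and $\widehat\Delta=1/(4N+18)$. For every sufficiently small $\delta>0$ there are an unconstrained problem with $4N-1$ mappings and $0\in S$, and a $\delta$-trajectory in $B(0,1)$, such that*

$$\limsup_{k\to\infty}r(x_k)\ge\tfrac14\,20^{-N}\delta^{5^{1-N}/2}.$$

**Proof.** The symbols $O$ and $o$ refer to $\delta\to0$ with $N$ fixed, uniformly in the step number. Split $\mathbb R^{2N}$ into orthogonal planes $V_1,\dots,V_N$. Let $V_j$ have orthonormal basis $e_j,f_j$, coordinates $\xi_j,\zeta_j$ and orthogonal projection $P_j$, and let $J_jx=\xi_jf_j-\zeta_je_j$. Put

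$$\omega_j=\delta^{5^{1-j}/2},\qquad\rho_j=20^{-j},\qquad\beta_j=\omega_{j+1}^{2.6},\qquad\beta_j'=\omega_{j+1}^{1.9},$$

the last two for $j<N$.

*The mappings.* The $2N$ rotations $R_j^\pm=\omega_j^2P_j\mp\omega_jJ_j$ satisfy (2) with $\alpha=1/2$.

Next, take orthonormal vectors $u,v$ and numbers $\beta,c\in(0,1)$. Write $s=\langle u,x\rangle-c$ and $y=\langle v,x\rangle$. The operator

$$\mathcal Ax=\beta(yu-sv)+\partial g(x),\qquad g(x)=2\beta\max\{-y,0\},$$

is maximal monotone. We call $G=I-(I+\mathcal A)^{-1}$ a *gate*. By the standard properties of Yosida approximations [12], $G$ is 1-inverse strongly-monotone and $\|Gx\|\le\inf_{w\in\mathcal Ax}\|w\|$. So $Gx=O(\beta)$ on $B(0,1)$. Its values lie in $\operatorname{span}\{u,v\}$. For $x\in B(0,1)$ with $y\ge0$, direct substitution gives

$$Gx=\beta p\,u+(y-p)v,\qquad p=\frac{\max\{y+\beta s,0\}}{1+\beta^2}. \tag{19}$$

In particular, $Gx=0$ if $y=0$ and $s\le0$. For each $j<N$ we use two gates with $c=\rho_j/20$:

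$$G_j:\ (u,v,\beta)=(f_j,\ f_{j+1},\ \beta_j),\qquad G_j':\ (u,v,\beta)=\big(-(e_j+f_j)/\sqrt2,\ e_{j+1},\ \beta_j'\big).$$

Finally, write $[t]_w=\min\{\max\{t,0\},w\}$ and let

$$Ex=\sum_{j<N}\Big([\xi_{j+1}]_{\beta_j'\rho_j}\,e_{j+1}+\big([\zeta_{j+1}]_{\beta_j\rho_j}+[\zeta_{j+1}-\omega_{j+1}]_{20\beta_j\rho_j}\big)f_{j+1}\Big).$$

Each component of $E$ is a nondecreasing 1-Lipschitz function of its own coordinate, so $E$ satisfies (2). All $4N-1$ mappings vanish at $0$.

At each step one *favoured* mapping has weight $20\widehat\Delta$, and the others have weight $\widehat\Delta$. Put $h=\widehat\Delta/2$.

*The trajectory.* Favour $E$ first. An exact step then moves the points of the segment $[0,\rho_1e_1]$ by less than $\delta/2$, so errors can carry the trajectory from $0$ to $\rho_1e_1$. We continue with exact steps, which do not increase the norm. We show that, for $j<N$, they lead from a state

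$$P_jx=\rho_je_j+o(1),\qquad P_ix=0\quad(i>j) \tag{20}$$

to such a state with $j+1$ in place of $j$.

Write $\rho=\rho_j$, $q=\omega_{j+1}$, $\beta=q^{2.6}$ and $\beta'=q^{1.9}$, so that $\omega_j=q^5$. Let $s$ and $s'$ be the quantities $s$ of the gates $G_j$ and $G_j'$. We use three observations, whose hypotheses are maintained from step to step in the stages below.

(a) The mapping $E$ and the gates of index less than $j$ have $V_j$-components $O(\omega_j^{1.9})$. If neither of $R_i^\pm$ is favoured, they act only through their sum $2\omega_i^2P_i$.

(b) While $P_{j+1}x$ is within $\rho_{j+1}/20$ of the segment $[0,\rho_{j+1}e_{j+1}]$, the gates of index greater than $j$ vanish, and $P_ix$ remains zero for $i>j+1$.

(c) Suppose that $G_j$ is not favoured, $s\le\rho$ and $\zeta_{j+1}\in[0,\beta\rho]$. By (19), the next value of $\zeta_{j+1}$ is $(1-2h-2hq^2)\zeta_{j+1}+hp$, where $0\le p\le\zeta_{j+1}+\beta\rho$. It again lies in $[0,\beta\rho]$, and $P_jG_jx=O(\beta^2)$. The same holds for $G_j'$, with $s',\xi_{j+1},\beta'$.

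*Stage 1.* Favour $R_j^+$ for $\lfloor3\pi/(76h\omega_j)\rfloor$ steps. While $s'<0$, the gate $G_j'$ vanishes and $\xi_{j+1}=0$. Since $\beta^2=o(\omega_j)$, observations (a) and (c) show that the increment of $P_jx$ is $19h\omega_jJ_jx+o(\omega_j)$. Thus $P_jx$ follows, up to $o(1)$, the arc of radius $\rho$ from angle $0$ to angle $3\pi/4$. On this arc $s'\le-\rho/20$, so $s'<0$ throughout.

*Stage 2.* Favour $G_j$ until $\zeta_j\le\rho/4$. During this stage $\rho/5\le s\le\rho$. Since $q^3=o(\beta)$, the increment of $\zeta_{j+1}\in[0,2q]$ is

$$h\big(20\beta s-\langle Ex,f_{j+1}\rangle+o(\beta)\big).$$

It is at least $2h\beta\rho$ when $\zeta_{j+1}\le q$, negative when $\zeta_{j+1}\ge q+20\beta\rho$, and always $o(q)$. So $\zeta_{j+1}$ stays in $[0,2q]$, and after $O(q/\beta)$ steps it stays in $[q/2,2q]$.

Both $\beta'^2$ and $\omega_j$ are $o(\beta q)$. By (a), (c) and (19), the increment of $P_jx$ is therefore $-20h\beta\zeta_{j+1}f_j+o(\beta q)$. The stage ends after $O(1/(\beta q))$ steps with $(\xi_j,\zeta_j)=(-\rho/\sqrt2,\rho/4)+o(1)$. At this point $s'>0.27\rho$.

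*Stage 3.* Favour $G_j'$ until $\xi_{j+1}\ge\rho/20=\rho_{j+1}$. Both $q^2$ and $\beta$ are $o(\beta')$. Hence, while $s'\ge\rho/5$, each step increases $\xi_{j+1}$ by at least

$$h\big(20\beta's'-\beta'\rho+o(\beta')\big)\ge2h\beta'\rho,$$

and decreases $s'$ by at most $h\beta'(\rho+o(1))$. The total decrease of $s'$ is thus at most $\rho/40+o(1)$, so $s'\ge\rho/5$ throughout. The stage takes $O(1/\beta')$ steps, during which $\zeta_{j+1}$ changes by $o(1)$. This gives (20) for $j+1$.

After $N-1$ such rounds, $\|P_Nx\|\ge\rho_N/2$ and $r(x)\ge\frac12\|R_N^+x\|\ge\frac14\rho_N\omega_N$. Errors directed towards $0$ then return the trajectory to $0$, and the construction is repeated. □
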